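# The Computational Sample Complexity of Online One-Class Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

In online one-class collaborative filtering (CF), a user rates an item she likes with probability $p_f$ and is otherwise silent. Heckel and Ramchandran gave an algorithm whose cold start time is nearly proportional to $1/p_f^2$. We ask how far this can be improved when no item is shown to a user twice. Consider $N$ users of $K=N^\beta$ random types, with $1/p_f=N^{o(1)}$. With unlimited computation, $O(\log N/p_f)$ steps suffice. For $\beta>1/2$, however, we prove that $\Omega(\log N/(rp_f^2))$ steps are needed by every method whose expected output for a user is a sum of terms that each involve at most $r$ other users. This class contains all polynomials of degree $r$, and the bound allows items to be chosen adaptively. An algorithm with running time $N^{O(r)}$ achieves this cold start time. For exploration schedules fixed in advance and polylogarithmic $r$, we determine the optimal exponent of $1/p_f$ for every $\beta$. It rises continuously from $1$ at $\beta=1/3$ to $2$ at $\beta=1/2$, and is attained in polynomial time.

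## 1 Introduction

A user-based CF algorithm must identify similar users before it can make good recommendations. Two users both rate a given item with probability of order $p_f^2$. Accordingly, the User-CF algorithm of Heckel and Ramchandran [1], which compares users in pairs, has a cold start time of about $\log N/p_f^2$.

Proposition 1 in [1] asserts that no algorithm can improve on $1/p_f^2$. Its proof takes the rate at which a single user produces ratings to be $p_f^2$. That rate is of order $p_f$, so the argument supports only a bound of order $1/p_f$. This leaves open whether the square reflects a real obstacle.

We show that, for random types, the obstacle is computational and depends on the number of types. Our first result is a lower bound of order $\log N/(rp_f^2)$ for methods that combine $r$ users at a time, when $K=N^\beta$ and $\beta>1/2$. Our second result is that, for fixed exploration schedules and polylogarithmic $r$, the optimal cold start time is $p_f^{-\tau(\beta)+o(1)}$, where

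$$
\tau(\beta)=\begin{cases}1,&\beta\le 1/3,\\ 2\beta/(1-\beta),&1/3\le\beta\le1/2,\\ 2,&\beta\ge1/2.\end{cases}\tag{1}
$$

The lower bounds are unconditional for the stated class. Like other low-degree bounds, they are evidence of hardness for general polynomial-time algorithms, and not a proof of it.

**Related literature:** The model of [1] builds on that of Bresler, Chen and Shah [2]. Bresler and Karzand [3] obtained nearly tight regret bounds for random types when every recommendation is rated.

Low-degree lower bounds for estimation were introduced by Schramm and Wein [4]. Counting the samples in each term, instead of the degree, follows [5]. The closest results concern Gaussian clustering. Even, Giraud and Verzelen [6] identified a change of behavior at $\sqrt N$ clusters. Carpentier and Verzelen treated moderate dimension [7] and, most relevant here, more clusters than dimensions [8, 9]. Even [10] proved a barrier on the observation rate for clustering with missing data, in dimension at least $K^2$.

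When all users see the same items, (1) is a sparse Bernoulli counterpart of this line of work. The mechanism behind it, that moment tensors of order $j$ in dimension $d$ can be decomposed up to rank about $d^{j/2}$, is known [9, 11, 12]. Those papers take the data as given, whereas a recommender chooses which entries to observe, from a catalog so large that the full table would make the problem easy. We cover every fixed schedule and, for $\beta>1/2$, adaptive ones. Mardia, Verchand and Wein [13] proved low-degree bounds for planted clique with non-adaptive queries. We know of no earlier low-degree estimation bound under adaptive sampling.

Our proofs use a dual certificate, as in Wein [12] and Sohn and Wein [14]. Attaching each factor of the certificate to a different mixture component is an idea from [12]. Our treatment of adaptivity is inspired by the level-by-level martingale argument of Girish, Tal and Wu [15].

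**Outline:** Section 2 gives the model, Section 3 the algorithms, and Section 4 the results. All proofs are in the supplementary material.

## 2 Model and learning problem

We write $p=p_f$ and $n=N/K$, with $2\le K\le N$. The letters $c,C$ denote positive numerical constants that may change from line to line.

**Model:** There are $N$ users and $M$ items. The type vectors $\xi_1,\dots,\xi_K\in\{\pm1\}^M$ and the types $\sigma(u)$ of the users are independent and uniform. Put $x_{ui}=\xi_{\sigma(u),i}$. User $u$ likes item $i$ with probability $p_{ui}=(2+x_{ui})/4$, and we call $i$ *likable* for $u$ if $x_{ui}=1$. Given $(\xi,\sigma)$, the *response table* $R$ has independent entries
$$R_{ui}\sim\mathrm{Bernoulli}(p\,p_{ui}).$$
At each time step, an algorithm recommends to each user $u$ an item $i$ she has not seen, and observes $R_{ui}$.

The normalized inner product of two preference vectors has mean $5/16$ within a type and $1/4$ across types. If $M,n\ge C\log N$, Chernoff bounds therefore show that the structural assumptions of [1] hold with high probability, with $\Delta=1/5$, $\nu=1/3$, $\gamma=0.9$, and at least $n/2$ users per type.

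The model of [1] permits showing an unrated item again. We exclude this, as do [2, 3] and the similarity exploration steps of [1]. Some limit is essential: with unlimited independent retries, showing each item $1/p$ times makes the response probability constant.

**Learning problem and reward:** Let $\mathrm{reward}(T)$ be the number of likable recommendations in the first $T$ steps. Random recommendations have expected reward $NT/2$.

For the lower bounds, fix a user, called user $0$. A *score* is a vector $f\in\mathbb R^M$ that an algorithm outputs after $T$ steps, with $f_i=0$ for the items user $0$ has seen. Its *advantage* is
$$
\mathrm{adv}(f)=\frac{\mathbb E\sum_i f_ix_{0i}}{\sqrt{\mathbb E(\sum_i|f_i|)^2}}\le 1 .
$$
If $f$ is the indicator vector of the next recommendation, that recommendation is likable with probability $(1+\mathrm{adv}(f))/2$. A *single-item score* is supported on one prescribed item. Its advantage is the usual correlation of [4].

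**Definition.** A function of $R$ has *order $r$* if it is a sum of arbitrary functions, each depending on row $0$ and at most $r$ other rows. A score has order $r$ if every $\mathbb E[f_i\mid R]$ does. An algorithm has order $r$ if the indicator vector of each of its recommendations does, with the recipient as user $0$.

Three examples indicate the scope of this class.

- Polynomials of degree $r$ in the responses have order $r$.
- Suppose each user's items are chosen by an arbitrary rule based on her own past responses. The vote of all users whose similarity to user $0$ exceeds a threshold then has order $1$, for any measure of similarity between two histories.
- Suppose the users redraw these rules $J$ times, independently given the past. Suppose the probabilities they use, and the final score, are sums of functions of at most $b$ histories. Averaging over one redraw multiplies the number of users in a term by at most $b+1$, so the order is at most $(b+1)^{J+1}$.

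## 3 Group-CF and Tensor-CF algorithms

Both algorithms start with $T_0$ **similarity exploration steps**, in which all users see the same items. They differ in how they then divide the users into classes.

**Group-CF with parameter $r$:** For $r=1$, put two users in the same class if they both rated at least $\frac9{32}p^2T_0$ of the items. This is the pairwise comparison underlying [1, 2].

For $r\ge10$, split the $T_0$ items into two halves. For each set $A$ of $r$ users, write the fraction of first-half items with at least two ratings from $A$ as
$$\tbinom r2p^2(4+\hat\rho_A)/16 .$$
Call $A$ a *candidate* if $\hat\rho_A\ge0.98$. Call two candidates *alike* if every $r$-subset of their union has $\hat\rho\ge0.7$. Keep a maximal family of candidates no two of which are alike. For a user $u$ and a kept set $A$, count the second-half items rated by $u$ and by someone in $A\setminus\{u\}$, and divide by $|A\setminus\{u\}|$. Assign $u$ to the set with the largest value.

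**Tensor-CF with block size $B$:** Let $s=\lceil\log K/\log B\rceil$ and $T_0=(2s+1)B$. Split the items into blocks $0,\dots,2s$ of size $B$. Put $y_{ui}=4R_{ui}/p-2$, which has conditional mean $x_{ui}$. Let $y_u^j$ be the restriction of $y_u$ to block $j$, divided by $\sqrt B$. Form
$$
Y_v=\bigotimes_{j=1}^s y_v^j,\qquad Y'_v=\bigotimes_{j=s+1}^{2s}y_v^j,\qquad
A_u=\frac1n\sum_{v\ne u}\langle y_u^0,y_v^0\rangle\,Y_v{Y'_v}^{\top}.
$$
Put $u$ and $v$ in the same class if the operator norm of $A_uA_v^\top$ is at least $1/2$. Contracting a moment tensor to isolate one component is a standard device [11]. Here the user's own ratings supply the contraction.

Both algorithms then alternate the following steps, adapted from the batches of [1]. Let $\ell=\lceil C\log N/p\rceil$ and $Q=\lfloor n/(2\ell)\rfloor$.

**Preference exploration step:** Take $Q$ fresh items. Show one of them to each user, so that each item is tested on $\ell$ designated users of each class.

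**Exploitation steps:** For $\lfloor Q/4\rfloor$ steps, show each user the unseen item of the batch with the most ratings from its testers in her class.

## 4 Main results

**Theorem 1 (Adaptive exploration).** *For every $\epsilon\in(0,1/4]$ there is a constant $C_\epsilon$ with the following property. Every score of order $r\ge1$, output by any algorithm after $T\ge1$ steps, satisfies*
$$
\mathrm{adv}(f)\le C\,\frac{N^{1/2+\epsilon}}{K}\;r^{3/2}\,T\sqrt{\log(NM)}\;\exp(C_\epsilon\,rp^2T).
$$

A *fixed schedule* shows each user $u$ a predetermined set $I_u$ of at most $T$ items. The sets may overlap in any way.

**Theorem 2 (Fixed schedules).** *For every $M$, every fixed schedule and every $\tau\in[1,2]$, every single-item score of order $r\ge1$ satisfies*
$$
\mathrm{adv}(f)^2\le144\,r\,\frac{n^{\tau/2}}{K}\,\exp(rp^\tau T).
$$

**Theorem 3 (Algorithms).** *Let $np\ge C\log^2N$ and $L=\log^3N$. In each of the following cases, the classes equal the types with probability $1-O(1/N)$.*

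*(a) Group-CF is run with $r=1$ or $10\le r\le c/p$, and $T_0=2\lceil C\log N/(rp^2)\rceil$. It finds the classes in time $N^{O(r)}$.*

*(b) Tensor-CF is run with $L^6/p\le B\le N$, and $n\ge L^4(36/p)^{2s+1}$. It finds the classes in time $N^{O(1)}$.*

*In both cases, for $T\ge T_0$ and $M\ge4T+N$,*
$$
\frac{\mathbb E[\mathrm{reward}(T)]}{NT}\ge1-\frac{T_0+1}{T}-\frac{CK\log N}{Np}.\tag{2}
$$
*Moreover, in case (b), and in case (a) with $r=1$, a fixed schedule of $T_0+1$ steps admits a single-item score of order $O(\log N)$ and advantage $1-o(1)$.*

### 4.1 The optimal dependence on $p_f$

**Corollary 1.** *Fix $\beta\in(0,1)$, and let $N\to\infty$ with $K=N^{\beta+o(1)}$ and $1/p=N^{o(1)}$.*

*(i) Suppose $\beta>1/2$ and $\log M=N^{o(1)}$. There is $c_\beta>0$ such that, for $T\le c_\beta\log N/(rp^2)$, every score of order $r$ has advantage at most $N^{-c_\beta}$. Every algorithm of order $r$ then has expected reward at most $(1/2+o(1))NT$.*

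*(ii) Suppose $1/p\ge(\log N)^{\omega(1)}$ and $M\ge p^{-3}$. The least $T$ for which some fixed schedule admits a single-item score of order $\log^2N$ and advantage at least $1/2$ is $p^{-\tau(\beta)+o(1)}$. The types can be recovered in polynomial time from that many steps.*

A score of order $r$ ranges over $N^{O(r)}$ groups of users. Group-CF searches that many groups, and its cold start time is within a constant factor of the bound in part (i).

### 4.2 One versus two class CF

Following [1], take $p_f=1$ as the two-class benchmark, where $O(\log N)$ ratings per user suffice. A cold start of $T$ steps uses of order $p_fT$ ratings. By Theorem 3(a) with $r=\lfloor c/p_f\rfloor$, unlimited computation still needs only $O(\log N)$ ratings when $p_f$ is small.

For the methods in Corollary 1(ii), the number of ratings is $p_f^{1-\tau(\beta)+o(1)}$. The penalty $1/p_f$ proposed in [1] therefore appears in full from $\sqrt N$ types on, and its exponent vanishes up to $N^{1/3}$ types.

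### 4.3 Alternative exploration strategies

Theorem 2 shows that no fixed schedule has a better exponent than showing everyone the same items. Theorem 1 shows that adaptivity does not help low-order scores when $\beta>1/2$. Whether it helps for $1/3<\beta\le1/2$ remains open.

The lower bounds require the score to have low order exactly. They need not apply to a system that retrains on the whole population at every step, or to the sign or maximizer of a score. The upper bounds are proved only for random types.

# Supplementary Material

Besides the scalar Chernoff, Hoeffding and Bernstein bounds, we use three published inequalities. Here $q\ge2$ and $z^S=\prod_{i\in S}z_i$.

- **Rio [16].** Martingale differences $d_j$ satisfy $\|\sum_jd_j\|_q^2\le(q-1)\sum_j\|d_j\|_q^2$.
- **Hypercontractivity [17].** For uniform $z\in\{\pm1\}^M$, we have $\|\sum_Sv_Sz^S\|_q^2\le\sum_S(q-1)^{|S|}v_S^2$.
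- **Matrix Bernstein [18].** Let $X_j$ be independent centered $D\times D$ matrices with $\|X_j\|\le b$. If $\sum\mathbb EX_jX_j^\top$ and $\sum\mathbb EX_j^\top X_j$ have norm at most $v$, then $\|\sum X_j\|\le\sqrt{2vL}+bL$ with probability at least $1-2De^{-L}$.

## 5 Proof of Theorem 1

We construct a small random variable that has the same correlation as $x_{0i}$ with every function of order $r$. Theorems 1 and 2 are trivial when $r\ge K$, so assume $r<K$.

Put $\pi_{ui}=p\,p_{ui}$ and
$$w_{ui}=\frac p4\cdot\frac{R_{ui}-\pi_{ui}}{\pi_{ui}(1-\pi_{ui})}.$$
Given $(\xi,\sigma)$, these variables are independent and centered, with second moment at most $p$. Also $|w_{ui}|\le1$, and $|w_{ui}|\le p$ when $R_{ui}=0$.

For a function $F_u$ of row $u$, let $\phi_u(z)=\mathbb E[F_u\mid x_u=z]$, viewed as a multilinear polynomial. Checking one coordinate at a time gives
$$\mathbb E[w_u^SF_u\mid x_u=z]=\partial_S\phi_u(z).\tag{3}$$

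A *word* is a nonempty sequence $\mathbf S=(S_1,\dots,S_m)$ of nonempty item sets, and $\triangle\mathbf S$ is their symmetric difference. We write $(K-1)_m$ for the falling factorial, and note that
$$m!/(K-1)_m\le(2r/K)^m\qquad(m\le r).\tag{4}$$

**Lemma 1 (Certificate).** *Fix item sets $I_u$, an item $i\notin I_0$, and any family of nonempty item sets, called heavy. The other nonempty sets are called light. Define*
$$
\psi_{k,S}=\xi_k^S\quad(S\text{ heavy}),\qquad
\psi_{k,S}=\sum_{u\ne0:\ \sigma(u)=k,\ S\subseteq I_u}w_u^S\quad(S\text{ light}).
$$
*There are numbers $h(\mathbf S)$, with $|h(S_1,\dots,S_m)|\le6^m$, such that*
$$
W=\sum_{m=1}^r\frac1{(K-1)_m}\sum_{k_1,\dots,k_m}\ \sum_{U\subseteq I_0}\ \sum_{\triangle\mathbf S=U\cup\{i\}}h(\mathbf S)\,w_0^U\prod_{j=1}^m\psi_{k_j,S_j}
$$
*satisfies $\mathbb E[WF]=\mathbb E[x_{0i}F]$ for every order-$r$ function $F$ of the entries $R_{ui'}$ with $i'\in I_u$. Here $k_1,\dots,k_m$ range over distinct types other than $\sigma(0)$.*

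**Lemma 2 (Adaptive multilinear sums).** *Let $w_1,\dots,w_J$ be martingale differences bounded by $1$, and let $s_1,\dots,s_J$ be predictable with values in a finite set $\mathcal S$. Let $\mathcal T$ be finite, let $G:\mathcal S^m\times\mathcal T\to[-1,1]$, and put $\Lambda=4+\log(J|\mathcal S|^m|\mathcal T|)$. Then*
$$
\Big\|\max_{t\in\mathcal T}\Big|\sum_{j_1<\dots<j_m}G(s_{j_1},\dots,s_{j_m},t)\,w_{j_1}\cdots w_{j_m}\Big|\Big\|_4\le\big(e\sqrt{J\Lambda}\big)^m .
$$

For the last lemma, run any algorithm for $T$ steps. Give an entry $e$ of the table the weight $\omega_e=1$ if it was observed and equals $1$, the weight $p$ if it was observed and equals $0$, and the weight $0$ otherwise. For a set $A$ of users, define
$$P_A=\sum_E\prod_{e\in E}\omega_e ,$$
where $E$ ranges over the sets of entries in the rows $A$ that meet every column an even number of times.

**Lemma 3 (Few common ratings).** *For $q\ge4$, $m\geq1$ and a fixed set $A$ of $m+1$ users, $\|P_A\|_q\le\exp(C_qm^2p^2T)$. This holds conditionally on $\xi$, $\sigma$ and the algorithm's coins.*

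We first deduce the theorem.

**Restriction to observed entries.** Changing $R_{0i}$ affects a run only if $i$ is shown to user $0$, and then $f_i=0$. Hence $\mathbb E[f_i\mid R]$ does not depend on $R_{0i}$. Apply Lemma 1 with no heavy sets, with $I_0$ containing all items except $i$, and with every other $I_u$ containing all items. This gives $W_i$ with $\mathbb E[f_ix_{0i}]=\mathbb E[f_iW_i]$.

Let $\overline W_i$ be the conditional expectation of $W_i$ given $\xi$, $\sigma$, the coins and the observations. Under this conditioning, the unobserved entries keep their independent laws. So $\overline W_i$ is obtained by deleting every monomial that contains an unobserved entry. By Cauchy–Schwarz,
$$\mathrm{adv}(f)\le\big\|\max_i|\overline W_i|\big\|_2,\tag{5}$$
where $i$ ranges over the items user $0$ has not seen. From now on fix $\xi$, $\sigma$ and the coins, and write $\overline W_i=\sum_mZ_{m,i}/(K-1)_m$.

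**A multilinear representation.** List the $J=NT$ recommendations in order of time, breaking ties by user. Let $w_j$ be the variable $w$ of the entry revealed by recommendation $j$. Let its *state* $s_j$ consist of the user, her earlier items and responses, and the current item.

The $w_j$ are martingale differences and the $s_j$ are predictable. The set $\mathcal S$ of possible states with at most $T$ earlier items has size at most $N(2M)^{T+1}$. Let $s_*\in\mathcal S$ consist of user $0$, her complete history, and the item $i$.

In each monomial of $Z_{m,i}$, mark the last-observed entry of each of the $m$ users other than user $0$. Grouping monomials by their marked entries gives
$$Z_{m,i}=\sum_{j_1<\dots<j_m}G(s_{j_1},\dots,s_{j_m},s_*)\,w_{j_1}\cdots w_{j_m}.$$
Here $G$ is a deterministic function on $\mathcal S^{m+1}$, since the states determine all unmarked factors. It vanishes unless the $m+1$ users are distinct.

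Let $A$ be the set of these users. At the realized states,
$$|G|\le m!\,6^mP_A.\tag{6}$$
To see this, fix one of the $m!$ orderings of the users other than $0$. The set $E$ of unmarked entries then determines the monomial, and $E$ has a prescribed parity in every column. Since $|w_e|\le\omega_e$ on observed entries, it suffices to sum $\prod_{e\in E}\omega_e$ over all $E$ with these parities. This sum factorizes over columns. In each column, the sum over even subsets exceeds the sum over odd subsets by $\prod_e(1-\omega_e)\ge0$. This proves (6).

**Conclusion.** Let $P=\max_AP_A$, over the sets of $m+1$ users containing user $0$. Then $1\le P\le2^{(m+1)T}$. Lemma 3 with $q=1/\epsilon$ gives
$$\|P\|_4\le\|P\|_q\le N^{\epsilon m}\exp(C_\epsilon m^2p^2T).$$

Apply Lemma 2 with $\mathcal T=\mathcal S\times\{0,\dots,(m+1)T\}$. The kernel at $(s_*,a)\in\mathcal T$ is $G(\cdot,s_*)/(m!\,6^m2^a)$, clipped to $[-1,1]$. We have $\Lambda\le CmT\log(NM)$. By (6), no realized value is clipped when $a=\lceil\log_2P\rceil$. Hölder's inequality therefore yields
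$$\big\|\max_i|Z_{m,i}|\big\|_2\le2\,m!\,6^m\,\|P\|_4\,\big(e\sqrt{NT\Lambda}\big)^m .$$
Together with (4) and (5), this gives $\mathrm{adv}(f)\le\sum_{m\ge1}\rho^m$, where
$$\rho=CK^{-1}N^{1/2+\epsilon}r^{3/2}T\sqrt{\log(NM)}\,e^{C_\epsilon rp^2T}.$$
Hence $\mathrm{adv}(f)\le2\rho$ if $\rho\le1/2$. Otherwise that bound is trivial. ∎

### 5.1 Proof of Lemma 1

By linearity, assume $F=F_0\prod_{u\in A}F_u$, where $0\notin A$, $|A|\le r$, and $F_u$ depends only on the entries $I_u$ of row $u$.

**A generating function.** Work in the commutative real algebra generated by symbols $\varepsilon_u$, $u\in A$, with $\varepsilon_u^2=0$. Let $\mathfrak m$ be the ideal of elements without constant term. Since $\mathfrak m^{r+1}=0$, all series in this algebra below are finite. Put
$$\Pi=\prod_{u\in A}(1+\varepsilon_uF_u),\qquad\phi(z)=\frac1K\sum_{u\in A}\varepsilon_u\phi_u(z).$$
It suffices to prove $\mathbb E[F_0\Pi W]=\mathbb E[F_0\Pi x_{0i}]$ and compare the coefficients of $\prod_{u\in A}\varepsilon_u$. Averaging over types and responses gives
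$$\mathbb E[\Pi\mid\xi]=\prod_{u\in A}\Big(1+\frac{\varepsilon_u}K\sum_k\phi_u(\xi_k)\Big)=\prod_ke^{\phi(\xi_k)}.\tag{7}$$

For uniform $z\in\{\pm1\}^M$, let $Z=\mathbb E_ze^{\phi(z)}$ and $\langle H\rangle=Z^{-1}\mathbb E_z[H(z)e^{\phi(z)}]$. Define
$$a_S=\langle z^S\rangle,\qquad g_S=\begin{cases}a_S,&S\text{ heavy},\\ \langle\partial_S\phi\rangle,&S\text{ light}.\end{cases}$$
Both lie in $\mathfrak m$ for $S\ne\emptyset$. Write $a_{\mathbf S}=\prod_ja_{S_j}$ and $g_{\mathbf S}=\prod_jg_{S_j}$.

We claim that, for distinct $k_0,\dots,k_m$,
$$\mathbb E\Big[F_0\Pi\,w_0^U\prod_j\psi_{k_j,S_j}\ \Big|\ \sigma(0)=k_0\Big]=Z^K\langle\partial_U\phi_0\rangle\,g_{\mathbf S}.\tag{8}$$
Condition on $\xi$, and expand each light $\psi_{k_j,S_j}$ as a sum over users $u_j$. These users are distinct because their types are. A user outside $A$ contributes zero. By (3), a user $u_j\in A$ contributes $\varepsilon_{u_j}\partial_{S_j}\phi_{u_j}(\xi_{k_j})/K$ in place of her factor in the middle expression of (7). That factor may be reinserted, since $\varepsilon_{u_j}^2=0$.

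We may now sum freely over $u_j\in A$, because terms with a repeated user or with $S_j\not\subseteq I_{u_j}$ vanish. So each light factor multiplies (7) by $\partial_{S_j}\phi(\xi_{k_j})$. Each heavy factor multiplies it by $\xi_{k_j}^{S_j}$, and user $0$ multiplies it by $\partial_U\phi_0(\xi_{k_0})$. Averaging over the independent $\xi_k$ proves (8).

Consequently,
$$\mathbb E[F_0\Pi W]=Z^K\sum_{U\subseteq I_0}\kappa_U\langle\partial_U\phi_0\rangle,\qquad\kappa_U=\sum_{\triangle\mathbf S=U\cup\{i\}}h(\mathbf S)g_{\mathbf S}.$$
Similarly, $\mathbb E[F_0\Pi x_{0i}]=Z^K\langle z_i\phi_0\rangle$. Expanding $\phi_0$ in monomials $z^V$, it remains to choose $h$ so that
$$\sum_{U\subseteq V}\kappa_U\,a_{V\setminus U}=a_{V\cup\{i\}}\qquad\text{for all }V\not\ni i.\tag{9}$$
The coefficients constructed next do not depend on $F$.

**Expressing $g$ through $a$.** Fourier expansion gives $e^{\phi(z)}/Z=1+\sum_{S\ne\emptyset}a_Sz^S$. Taking logarithms, the coefficient of $z^S$ in $\phi$, for $S\ne\emptyset$, is
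$$\theta_S=\sum_{\triangle\mathbf S=S}\frac{(-1)^{m-1}}m\,a_{\mathbf S},$$
where $m$ is the length of $\mathbf S$. Also $\langle\partial_S\phi\rangle=\theta_S+\sum_{S'}\theta_{S\cup S'}a_{S'}$, summed over nonempty $S'$ disjoint from $S$. Therefore
$$a_S=g_S+\sum_{\triangle\mathbf S=S,\ m\ge2}\lambda(\mathbf S)\,a_{\mathbf S}.\tag{10}$$
Here $\lambda=0$ for heavy $S$, and $|\lambda|\in\{\frac1m,\frac1{m-1}-\frac1m\}$ for light $S$. In particular $|\lambda|\le1$.

**Expressing $a$ through $g$.** Define $\alpha$ on words with nonempty symmetric difference. It is $1$ on words of length one, and otherwise
$$\alpha(\mathbf S)=\sum\lambda(\triangle\mathbf S^1,\dots,\triangle\mathbf S^b)\prod_{j=1}^b\alpha(\mathbf S^j).$$
The sum is over all cuts of $\mathbf S$ into $b\ge2$ consecutive words, each with nonempty symmetric difference. By construction, the elements $\sum_{\triangle\mathbf S=S}\alpha(\mathbf S)g_{\mathbf S}$ solve the system (10). Two solutions in $\mathfrak m$ that agree modulo $\mathfrak m^j$ also agree modulo $\mathfrak m^{j+1}$, so the solution is unique. Hence
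$$a_S=\sum_{\triangle\mathbf S=S}\alpha(\mathbf S)g_{\mathbf S}.$$

**Choice of $h$.** For words with $i\in\triangle\mathbf S$, define recursively
$$h(\mathbf S)=\alpha(\mathbf S)-\sum h(\mathbf S')\alpha(\mathbf S'').$$
The sum is over cuts $\mathbf S=\mathbf S'\mathbf S''$ such that $i\in\triangle\mathbf S'$, and $\triangle\mathbf S''$ is nonempty and disjoint from $\triangle\mathbf S'$. Multiplying by $g_{\mathbf S}$ and summing gives $\kappa_V=a_{V\cup\{i\}}-\sum_{U\subsetneq V}\kappa_Ua_{V\setminus U}$, which is (9).

On words of length $m$, the recursions bound $|\alpha|$ and $|h|$ by the coefficients of $y^m$ in the series without constant term defined by
$$\bar\alpha=y+\frac{\bar\alpha^2}{1-\bar\alpha},\qquad\bar h=\frac{\bar\alpha}{1-\bar\alpha}.$$
At $y=1/6$, the first equation has the fixed point $1/4$. Monotone iteration from zero shows $\bar\alpha(1/6)\le1/4$, so $\bar h(1/6)\le1/3$. Thus $|h(\mathbf S)|\le6^m$. ∎

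### 5.2 Proof of Lemma 2

For $0\le a\le m$ and $y\in\mathcal S^{m-a}\times\mathcal T$, let
$$H_a(j;y)=\sum_{j_1<\dots<j_a\le j}G(s_{j_1},\dots,s_{j_a},y)\,w_{j_1}\cdots w_{j_a},$$
and put $H_a^*=\max_{j,y}|H_a(j;y)|$. Then $H_0^*\le1$.

For fixed $y$ and $a\geq1$, the process $H_a(\cdot\,;y)$ is a martingale. Its increments $w_jH_{a-1}(j-1;(s_j,y))$ are at most $H_{a-1}^*$ in absolute value. Rio's inequality gives $\|H_a(j;y)\|_\Lambda\le\sqrt{J\Lambda}\,\|H^*_{a-1}\|_\Lambda$. Taking the maximum over at most $e^\Lambda$ pairs $(j,y)$ costs a factor $e$ in this norm. The claim follows by induction on $a$, since $\Lambda\ge4$. ∎

### 5.3 Proof of Lemma 3

The quantity $P_A$ is the product over columns of $\frac12[\prod_e(1+\omega_e)+\prod_e(1-\omega_e)]$. Consider a column with $a$ observed ones and $b$ observed zeros in the rows $A$. If $a\ge1$, its factor is $2^{a-1}(1+p)^b\le2^{a-1}e^{mp}$. If $a=0$, its factor is at most $\cosh(bp)\le e^{b^2p^2/2}$.

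Let $Y$ be the number of ratings given by $A$. Let $X$ count those that fall on an item rated by a member of $A$ earlier in the list of recommendations. Since $\sum b^2\le(m+1)^2T$,
$$\log P_A\le X+mpY+2m^2p^2T.$$

Each recommendation is rated with conditional probability at most $p$. At most $mY$ recommendations to $A$ concern an item already rated by $A$. The exponential supermartingale therefore gives, for $t\ge0$,
$$\mathbb Ee^{tX-e^tmpY}\le1,\qquad\mathbb Ee^{tY}\le\exp\big((e^t-1)p(m+1)T\big).$$
Put $t_0=(e^{2q}+2q)mp$. If $t_0\le1$, Cauchy–Schwarz yields
$$\mathbb Ee^{qX+qmpY}\le(\mathbb Ee^{t_0Y})^{1/2}\le\exp\big(t_0p(m+1)T\big),$$
which proves the claim. If $t_0>1$, use $P_A\le2^Y(1+p)^{(m+1)T}$ instead. This gives $\|P_A\|_q\le\exp(C_qmpT)$, which suffices because $mp$ is now bounded below in terms of $q$. ∎

## 6 Proof of Theorem 2

Let $i\notin I_0$ be the scored item, and let $\mu_S=|\{u\ne0:S\subseteq I_u\}|/N$. Call $S$ heavy if $n\mu_Sp^{|S|}\ge1$, and put $v_S=\min\{1,n\mu_Sp^{|S|}\}$. Lemma 1 and Cauchy–Schwarz give $\mathrm{adv}(f)^2\le\mathbb EW^2$.

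Condition on $\sigma(0)$. We claim that the products $w_0^U\prod_j\psi_{k_j,S_j}$, indexed by $U$ and the unordered set of pairs $(k_j,S_j)$, are orthogonal. Given $(\xi,\sigma)$, distinct monomials in $w$ are orthogonal. So two products can correlate only if they have the same $U$ and the same light pairs. In that case, the conditional second moment of this common part given $\xi$ depends only on $\xi_{\sigma(0)}$ and the vectors of the types in the light pairs. The heavy parts are characters of the other type vectors, so they must agree as well.

The same expansion bounds the second moment of each product by $p^{|U|}\prod_jv_{S_j}$. Its coefficient in $W$ is at most $6^m/\binom{K-1}m$ in absolute value, and there are $\binom{K-1}m$ sets of $m$ types. By (4),
$$\mathbb EW^2\le\sum_{m=1}^r\Big(\frac{72r}K\Big)^m\Sigma_m,\qquad\Sigma_m=\sum_{U\subseteq I_0}p^{|U|}\sum_{\triangle\mathbf S=U\cup\{i\}}\ \prod_{j=1}^mv_{S_j}.$$

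With $V(z)=\sum_{S\ne\emptyset}v_Sz^S$, we have
$$\Sigma_m=\mathbb E_z\Big[z_i\prod_{i'\in I_0}(1+pz_{i'})\,V(z)^m\Big]\le(1+p^2)^{T/2}\,\|V\|_{2m}^m .$$
Since $\tau\in[1,2]$ and $\mu_S\le1$, we have $v_S^2\le v_S^\tau\le n^\tau\mu_Sp^{\tau|S|}$. Every schedule satisfies $\sum_S\mu_Sy^{|S|}\le(1+y)^T$ for $y\ge0$. Hypercontractivity now gives
$$\|V\|_{2m}^2\le n^\tau\exp\big((2m-1)p^\tau T\big).$$
Hence $\Sigma_m\le(n^{\tau/2}e^{mp^\tau T})^m$, and $\mathbb EW^2\le\sum_{m\ge1}\rho^m$ with $\rho=72rn^{\tau/2}e^{rp^\tau T}/K$. As before, $\mathrm{adv}(f)^2\le2\rho$. ∎

## 7 Proof of Theorem 3

With probability $1-O(1/N)$, every type has at least $n/2$ users.

### 7.1 Group-CF

Given $\sigma$, the columns of $R$ are independent and identically distributed. Two users both rate an item with probability $5p^2/16$ if they share a type, and $4p^2/16$ otherwise. For $r=1$, Chernoff's bound shows that all pairs are classified correctly with probability at least $1-N^{-10}$.

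Let $r\ge10$, and let $\rho_A$ be the fraction of pairs in $A$ that share a type. By the Bonferroni inequalities, an item receives at least two ratings from $A$ with probability
$$\tbinom r2p^2\big[(4+\rho_A)/16+O(rp)\big].$$
For small $c$ and large $C$, Chernoff's bound gives $|\hat\rho_A-\rho_A|\le0.01$ except with probability $N^{-r-10}$. Assume this for all $A$.

Every type then contains a candidate. Every candidate has $\rho_A\ge0.97$, so at least $97\%$ of its members share a type. If two candidates have the same majority type, every $r$-subset of their union has $\rho\ge0.8$. Otherwise, a subset split as evenly as possible between the two types has $\rho\le1/2$. Thus exactly one candidate per type is kept.

A second-half item is rated by $u$ and by someone in $A'=A\setminus\{u\}$ with probability $|A'|p^2[(4+a)/16+O(rp)]$, where $a$ is the fraction of $A'$ with the type of $u$. We have $a\ge0.9$ for the correct kept set and $a\le0.1$ for the others. Chernoff's bound and a union bound over the $NK$ pairs $(u,A)$ show that all assignments are correct with probability $1-O(1/N)$.

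### 7.2 Tensor-CF

Define unit vectors $\xi_k^j,\Xi_k,\Xi'_k$ from $\xi_k$ in the same way as $y_v^j,Y_v,Y'_v$ are defined from $y_v$. Put $d=pB\ge L^6$. The matrices have dimension $B^s\le BK\le N^2$, which gives the running time.

We show that, for large $N$, with probability at least $1-e^{-L/2}$,
$$\big\|A_u-\Xi_{\sigma(u)}{\Xi'}_{\sigma(u)}^{\top}\big\|\le C/L\quad\text{for all }u,\qquad|\langle\Xi'_k,\Xi'_l\rangle|\le C/L\quad\text{for all }k\ne l.\tag{11}$$
The second claim follows from Hoeffding's bound on one block. For the first, fix $u$. Each estimate below fails with probability at most $N^{O(1)}e^{-L}$. We use that $|y_{vi}|\le4/p$ and that $y_{vi}$ has conditional variance at most $12/p$.

**Norms and weights.** By Chernoff's bound, every user has at most $2d$ ratings in every block, and hence
$$\|y_v^j\|^2\le36/p.\tag{12}$$
Let $\chi_k=\langle y_u^0,\xi_k^0\rangle$. Bernstein's bound gives $|\chi_{\sigma(u)}-1|\le C\sqrt{L/d}$. For $k\ne\sigma(u)$, Hoeffding's bound given $y_u^0$ yields $|\chi_k|\le C\sqrt{L/d}$.

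**The mean.** Given $\xi$, $\sigma(u)$ and $y_u^0$, the summands $X_v$ of $A_u$ are independent, and their means add up to
$$\frac{N-1}N\sum_k\chi_k\,\Xi_k{\Xi'_k}^{\top}.$$
Given the weights $\chi_k$, the terms with $k\ne\sigma(u)$ are independent and centered. Since $\mathbb E\,\Xi_k\Xi_k^\top=B^{-s}I$ and $B^s\ge K$, matrix Bernstein bounds the norm of their sum by $CL\sqrt{L/d}\le C/L$.

**The variance.** Given also $\sigma(v)=k$, the blocks of user $v$ are independent, and
$$\mathbb E\langle y_u^0,y_v^0\rangle^2\le\frac Cp,\qquad\mathbb E\|Y_v'\|^2\le\Big(\frac{13}p\Big)^s,\qquad\mathbb EY_vY_v^\top\preceq D_k:=\bigotimes_{j=1}^s\Big(\xi_k^j{\xi_k^j}^{\top}+\frac{12}dI\Big).$$
The $D_k$ are independent and positive semidefinite, with norm $(1+12/d)^s\le2$. Moreover,
$$\sum_k\mathbb ED_k=K(1/B+12/d)^sI\preceq(13/p)^sI .$$
Matrix Bernstein gives $\|\sum_kD_k\|\le CL(13/p)^s$. Therefore
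$$\Big\|\sum_v\mathbb E\big[X_vX_v^\top\mid\xi,y_u^0\big]\Big\|\le\frac{CL}n\Big(\frac{13}p\Big)^{2s+1}\le CL^{-3},$$
and likewise for $X_v^\top X_v$.

Replace $X_v$ by zero when user $v$ violates (12). This changes the sum of the means by at most $N^{O(1)}e^{-cd}$, and it ensures $\|X_v\|\le(36/p)^{s+1}/n\le L^{-4}$. Matrix Bernstein now bounds the deviation of $A_u$ from its conditional mean by $C/L$. This proves (11).

By (11), $A_uA_v^\top$ is within $C/L$ of a rank-one orthogonal projection if $\sigma(u)=\sigma(v)$, and within $C/L$ of zero otherwise. Hence the classes are correct.

### 7.3 Reward and scores

Suppose the classes are correct, and fix a batch and a type. Since $Q\ge C\log N$, Chernoff's bound gives the following with probability $1-O(1/N)$. At least $Q/3$ items of the batch are likable, and these are exactly the items with more than $\ell p/2$ ratings from their testers. All exploitation steps of the batch then succeed for this type.

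There are at most $1+4(T-T_0)/Q$ batches. So at most $4T+N$ items are used in total, and each batch costs one exploration step. This proves (2).

For the score, show one further item $i$ to all users except user $0$, and put
$$f_i=\frac1n\sum_{v\ne0}\Gamma_v\,y_{vi}.$$
For Group-CF with $r=1$, let $\Gamma_v$ indicate that users $0$ and $v$ pass the pair test. The score then has order $1$.

For Tensor-CF, let $\Gamma_v=\mathrm{tr}[(A_0A_v^\top)^t]$ with $t=\lceil\log N\rceil$. The score then has order at most $2t+1$. On the event (11), if $\sigma(v)=\sigma(0)$, one eigenvalue of $A_0A_v^\top$ is within $C/L$ of $1$ and the others are within $C/L$ of $0$. This follows from the Bauer–Fike theorem and continuity of eigenvalues. Thus $\Gamma_v=1+o(1)$ for such $v$, while $|\Gamma_v|\le N^2(C/L)^t=N^{-\omega(1)}$ for all other $v$.

Since $np\to\infty$, the sum $n^{-1}\sum y_{vi}$ over the other users of type $\sigma(0)$ differs from $x_{0i}$ by $o(1)$ in mean square. The corresponding sum $n^{-1}\sum|y_{vi}|$ has bounded second moment.

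The failure events contribute $o(1)$ to the mean square error. For Group-CF, $|f_i|\le N$ and the failure probability is at most $N^{-10}$. For Tensor-CF, $|f_i|\le e^{O(\log^2N)}$ and the failure probability is at most $e^{-L/2}$. Hence $\mathbb E(f_i-x_{0i})^2\to0$, and $\mathrm{adv}(f)=1-o(1)$. ∎

## 8 Proof of Corollary 1

**(i)** With $T=0$ the advantage is zero. For $T\geq1$, the assumed bound forces $r,T=N^{o(1)}$. Theorem 1 with $\epsilon=(\beta-1/2)/4$ gives
$$\mathrm{adv}(f)\le N^{-3\epsilon+C_\epsilon c_\beta+o(1)}\le N^{-c_\beta}$$
for small $c_\beta$. Applying this to every user and time step bounds the reward.

**(ii)** For the lower bound, first let $\beta>1/3$, and take any $\tau\in[1,2]$ with $\tau<2\beta/(1-\beta)$. Then $n^{\tau/2}/K=N^{-\Omega(1)}$. By Theorem 2, the advantage tends to zero for $T\le p^{-\tau}/\log^2N$.

For $\beta\le1/3$, suppose $pT=o(1)$. Reveal $\xi$, which makes the other users' responses irrelevant. With probability at least $1-pT$, user $0$ has rated nothing. The posterior probabilities of her possible types are then within a factor $(1-p)^{-T}$ of each other. So the posterior mean of $x_{0i}$ is $K^{-1}\sum_k\xi_{ki}+O(pT)$. Every single-item score therefore has squared advantage $O(pT+1/K)=o(1)$.

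For the upper bound, Theorem 3(a) with $r=1$ gives the exponent $2$. Now take any $\tau>\max\{1,2\beta/(1-\beta)\}$ and $B=\lceil p^{-\tau}\rceil$. For large $N$, we have $L^6/p\le B\le N$ and
$$L^4(36/p)^{2s+1}\le N^{2\beta/\tau+o(1)}\le n .$$
Theorem 3(b) applies, with $T_0=(2s+1)B=p^{-\tau+o(1)}$. ∎
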